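# A SHORT PROOF OF FAITHFUL RULE EXTRACTION FOR TABULAR CELL COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Multi-Chain model fills a missing table cell by adding up the weights of paths that lead from the known values of the row to a candidate value. A recent theorem states that every such model is equivalent to an explicit Datalog program of bounded size. In this paper, we give a shorter, self-contained proof for the same program and the same bound. The proof is organized around one finite set of weighted paths. The model computes the weight of this set, and a rule that fires selects a subset of it. One inequality shows that a minimal subset whose weight exceeds the threshold is selected by a rule of the program. The argument needs no matrix expansion, no truncation of path counts and no case distinction on the weights. It also yields a smaller faithful subprogram and covers the variant of the model with max aggregation.

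## 1 INTRODUCTION

Rules extracted from a learned model are *faithful* if the rules and the model agree on every input. Faithfulness has been studied for the knowledge graph completion models Neural-LP (Yang et al., 2017) and DRUM (Sadeghian et al., 2019) by Tena Cucala et al. (2022) and Wang et al. (2024). Anonymous (2027), henceforth the *source paper*, carries this work over to tables of arbitrary arity. Its main result, Theorem 1, gives a faithful Datalog program for every Multi-Chain (MC) model and bounds the number of its rules.

The difficulty is that the model adds up arbitrarily many paths, whereas a rule inspects only a fixed number. The source paper first expands a product of matrices to write the score as a combination of path counts. It proves soundness by estimating this combination position by position. For completeness, it truncates each count, builds a rule from the truncated values, and distinguishes whether the truncation has changed the score. This is the only earlier proof of the theorem that we know.

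We work with the paths themselves. Model scores and rule scores then become weights of sets, and the theorem reduces to the fact that a finite set of weight above a threshold contains a minimal such set. The cardinality bounds of the program follow from minimality. Minimal sets are a classical device in threshold logic (Muroga, 1971), and what we add is their use in this proof (see Appendix A for related work).

This paper contributes: (1) a description of both the model and its rules by one set of *witnesses* (Sections 3 and 4.1); (2) a short proof of the full theorem (Section 4.2 and Appendix B); and (3) two consequences of the same argument, namely a smaller faithful program and the source paper's theorem for max aggregation (Section 5). No result of the source paper is assumed.

## 2 BACKGROUND

**Tabular Cell Completion.** Fix predicates $P_1,\dots,P_\delta$ with arities $|P_k|\ge1$, and let $\nu=\max_k|P_k|$. A *database* $\mathcal D$ is a finite set of facts over these predicates. In a *complete* fact, all entries are constants. In an *incomplete* fact, one entry is missing. An incomplete fact over $P_h$ with missing position $t$ is stored by listing its known constants $c_r$, $r\ne t$, under an auxiliary predicate $P_h^t$. Its *completion* by a constant $c$ is the fact over $P_h$ with $c$ inserted at position $t$.

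**Datalog.** A *rule* $H\leftarrow B$ has an atom as its head $H$. Its body $B$ is a conjunction of atoms and of disjunctions of inequalities $z\not\approx z'$. Empty conjunctions are true and empty disjunctions are false. A *grounding* maps the variables to constants of $\mathcal D$. It satisfies an atom if the resulting fact is in $\mathcal D$, and an inequality if the two constants differ. For a finite set of rules $\mathcal R$, the set $T_{\mathcal R}(\mathcal D)$ collects the heads obtained from all groundings that satisfy the corresponding bodies.

## 3 THE MULTI-CHAIN MODEL

This section recalls the model of the source paper and expresses its score as the weight of a set.

### 3.1 Model Definition

Number the triples $(P_k,p,q)$, where $p\neq q$ are positions of $P_k$, from $1$ to $K-1$. If $d$ is the number of $(P_k,p,q)$, write $a\xrightarrow{d}a'$ when some complete fact over $P_k$ in $\mathcal D$ has $a$ at position $p$ and $a'$ at position $q$. The extra label $K$ denotes an *idle* step: $a\xrightarrow{K}a'$ means $a=a'$.

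**Definition 1.** A *walk* of length $\ell\ge0$ is a sequence $a_0\xrightarrow{d_1}\cdots\xrightarrow{d_\ell}a_\ell$ of constants of $\mathcal D$ and labels. A *path* is a walk without idle steps, and its *schema* is the word $d_1\cdots d_\ell$. The empty word is written $\top$.

Labels are part of a path, so every path has exactly one schema.

**Definition 2.** An *MC model* $\mathcal M$ of rank $N\ge1$ and depth $L\ge1$ consists of a threshold $\beta\ge0$ and a tensor $\mathbf b^{h,t}\in[0,1]^{N\times L\times K}$ for each predicate $P_h$ and position $t$. Consider an incomplete fact of $\mathcal D$ over $P_h$ with known constants $c_r$, $r\ne t$. Let $\mathbf v_r^{i,0}(a)$ be $1$ if $a=c_r$ and $0$ otherwise, and set

$$\mathbf v_r^{i,j}(a')=\sum_{(a,d):\ a\xrightarrow{d}a'}\mathbf v_r^{i,j-1}(a)\,\mathbf b^{h,t}(i,j,d),\qquad \mathbf v(c)=\sum_{r\ne t}\sum_{i=1}^N\mathbf v_r^{i,L}(c).\tag{1}$$

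The model *proposes* a constant $c$ of $\mathcal D$ for this fact if $\mathbf v(c)>\beta$. The set $T_{\mathcal M}(\mathcal D)$ consists of all completions by proposed constants.

Equation (1) is the update of the source paper, written entry by entry.

### 3.2 Model Interpretation

Let $\Omega$ be the set of words of length at most $L$ over $\{1,\dots,K-1\}$, including $\top$. For $\omega\in\Omega$, let $S_\omega$ be the set of words in $\{1,\dots,K\}^L$ that become $\omega$ when all letters $K$ are erased. The source paper assigns to $\omega$ the nonnegative weight

$$\mathtt{wt}^{h,t}(\omega)=\sum_{d_1\cdots d_L\in S_\omega}\ \sum_{i=1}^N\ \prod_{j=1}^L\mathbf b^{h,t}(i,j,d_j).\tag{2}$$

We omit the superscripts when $h$ and $t$ are fixed.

**Definition 3.** Fix a database $\mathcal D$, an incomplete fact as in Definition 2, and a constant $c$ of $\mathcal D$. A *witness* is a pair $(r,\pi)$, where $r\ne t$ and $\pi$ is a path of length at most $L$ from $c_r$ to $c$. If $\pi$ has schema $\omega$, the witness has *type* $(r,\omega)$ and *weight* $\mathtt{wt}(\omega)$. We write $W$ for the finite set of all witnesses, and $\mathtt{wt}(X)$ for the total weight of a subset $X\subseteq W$.

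Paths of length zero are allowed. Thus there is one witness of type $(r,\top)$ if $c_r=c$, and none otherwise.

**Lemma 1.** *In the setting of Definition 3, $\mathbf v(c)=\mathtt{wt}(W)$.*

This identity is equivalent to Lemma 1 of the source paper. We prove it directly in Appendix B.1.

## 4 FAITHFUL RULE EXTRACTION FROM MINIMAL SETS

In this section, we recall the extracted program, match its rules with subsets of $W$, and state the theorem.

### 4.1 Multichain Rules

Let $\omega$ be a schema of length $\ell\ge1$, and put $z_0=x$ and $z_\ell=y$. The *chain* of $\omega$ is a conjunction with one atom per letter. If the $j$-th letter stands for $(P_k,p,q)$, the $j$-th atom has predicate $P_k$, the variable $z_{j-1}$ at position $p$, the variable $z_j$ at position $q$, and distinct fresh variables elsewhere.

For $m\ge0$, the *multichain pattern* $\Phi_{\omega,m}(x,y)$ is the conjunction of $m$ copies of this chain that share only $x$ and $y$, together with the condition

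$$z_1^{e}\not\approx z_1^{e'}\ \vee\ \cdots\ \vee\ z_{\ell-1}^{e}\not\approx z_{\ell-1}^{e'}\tag{3}$$

for every two copies $e<e'$.

**Definition 4.** Fix $h$ and $t$. A *profile* $n$ assigns a nonnegative integer $n(r,\omega)$ to each $r\ne t$ and $\omega\in\Omega$, with $n(r,\top)\le1$. Its *score* is

$$\mathtt{score}(n)=\sum_{r\ne t}\sum_{\omega\in\Omega}n(r,\omega)\,\mathtt{wt}(\omega).$$

Its *rule* $\varrho_n$ is obtained from

$$P_h(x_1,\dots,x_{t-1},y,x_{t+1},\dots,x_{|P_h|})\leftarrow P_h^t\big((x_r)_{r\ne t}\big)\wedge\bigwedge_{r\ne t}\ \bigwedge_{\omega\ne\top}\Phi_{\omega,n(r,\omega)}(x_r,y)$$

by replacing $x_r$ with $y$ throughout whenever $n(r,\top)=1$. Different patterns share only head variables.

A rule *proposes* $c$ for an incomplete fact if some grounding satisfies its body, sends the auxiliary atom to that fact, and sends $y$ to $c$.

For $X\subseteq W$, let $n_X$ be the profile that counts the witnesses of each type in $X$. By definition,

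$$\mathtt{score}(n_X)=\mathtt{wt}(X).\tag{4}$$

**Lemma 2.** *In the setting of Definition 3, the rule $\varrho_n$ proposes $c$ if and only if $n=n_X$ for some $X\subseteq W$.*

### 4.2 Faithfulness of the Extracted Program

**Definition 5.** Let $\mathring C^{h,t}(\omega)=\lfloor\beta/\mathtt{wt}^{h,t}(\omega)\rfloor+1$ if $\mathtt{wt}^{h,t}(\omega)>0$, and let $\mathring C^{h,t}(\omega)=0$ otherwise. A profile is *bounded* if $n(r,\omega)\le\mathring C^{h,t}(\omega)$ for all $r\ne t$ and $\omega\ne\top$. For a threshold $\gamma\ge0$, the program $\mathcal R_{\mathcal M}$ consists of the rules $\varrho_n$ for all $h$, $t$ and all bounded profiles $n$ with $\mathtt{score}(n)>\gamma$.

This is the program of Definition 6 in the source paper, indexed by the choices made there. The number $n(r,\omega)$ is the cardinality $C_\omega(\varphi_r)$, and $n(r,\top)=1$ records the choice of the variant $\varphi\{x\mapsto y\}$. The source paper also forbids the rule with no pattern and no identified variable. That rule has score $0$, so it is never selected.

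A program $\mathcal R$ is *faithful* to $\mathcal M$ if $T_{\mathcal R}(\mathcal D)=T_{\mathcal M}(\mathcal D)$ for all databases $\mathcal D$. Let $C$ be the maximum of $\mathring C^{h,t}(\omega)$ over all $h$, $t$ and $\omega\ne\top$. Here and below, an empty maximum is $0$.

**Theorem 1** (Anonymous, 2027)**.** *For every MC model $\mathcal M$ and $\gamma=\beta$, the program $\mathcal R_{\mathcal M}$ is faithful to $\mathcal M$ and has at most $\delta\nu\big[2(C+1)^{|\Omega|-1}\big]^{\nu-1}$ rules.*

Intuitively, the model proposes $c$ when $W$ weighs more than $\beta$. Discard witnesses for as long as the weight stays above $\beta$. The set that remains has no witness of weight zero and no more witnesses of any type than are needed to pass $\beta$, so its rule belongs to the program. The proof is in Appendix B.3.

### 4.3 Comparison with the Original Proof

Three parts of the original argument (Appendices B.1 and B.2 of the source paper) are no longer needed.

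**Matrix Expansion.** The original proof expands a product of sums of adjacency matrices, regroups the terms, and then shows by induction that each matrix product counts paths. Here Equation (1) is read directly as a sum over walks, from which the idle steps are erased.

**Separate Score Estimates.** The original proof compares the score of a rule with that of the model twice, once for soundness and once for completeness. Each comparison carries an extra term for identified variables. Here an identification is a witness of length zero, and the identity (4) serves both directions.

**Truncation.** The original proof constructs a rule from truncated counts, recovers the score condition by a case distinction, and checks that the body is satisfied. A minimal subset exceeds the threshold by its choice and satisfies its rule by Lemma 2. Only boundedness remains, and one inequality settles it for zero and positive weights together.

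The final count of rules is the same in both proofs.

## 5 SMALLER PROGRAMS AND MAX AGGREGATION

Minimality also limits the total number of chains in a rule. Put $s=(\nu-1)(|\Omega|-1)$. A rule of $\mathcal R_{\mathcal M}$ may contain as many as $sC$ chains, but $C$ are enough.

**Corollary 1.** *For $\gamma=\beta$, the rules of $\mathcal R_{\mathcal M}$ obtained from profiles with $\sum_{r\ne t}\sum_{\omega\ne\top}n(r,\omega)\le C$ form a faithful program with at most $\delta\nu\,2^{\nu-1}\binom{s+C}{C}$ rules.*

The bound of Theorem 1 equals $\delta\nu\,2^{\nu-1}(C+1)^s$. For fixed $C\ge1$, the corollary therefore replaces an exponential dependence on $|\Omega|$ with a polynomial one.

**Example 1.** Let $N=L=1$ and $\beta=1/2$. Give the idle step weight $0$ and all other steps weight $1$, so that $C=1$. Fix a position of a predicate of arity $\nu\ge2$, and consider the rules without identified variables. The program $\mathcal R_{\mathcal M}$ has $2^s-1$ of them, and Corollary 1 keeps $s$.

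The *MC-max* model of the source paper is obtained by replacing every sum in (1) with a maximum. The same replacement in (2) defines weights $\mathtt{wtm}(\omega)$. The program $\mathcal R^{\max}_{\mathcal M}$ has one rule for each $h$, $t$ and each type $(r,\omega)$ with $\mathtt{wtm}(\omega)>\beta$. This rule is $\varrho_n$ for the profile $n$ that is $1$ at $(r,\omega)$ and $0$ elsewhere.

**Corollary 2** (Anonymous, 2027, Theorem 3)**.** *For every MC-max model $\mathcal M$, the program $\mathcal R^{\max}_{\mathcal M}$ is faithful to $\mathcal M$ and has at most $\delta^{L+1}\nu^{2L+2}$ rules.*

## 6 CONCLUSION AND FUTURE WORK

We have proved the faithfulness theorem for MC models by passing from the set of all witnesses to a minimal subset above the threshold. The smaller program of Corollary 1 can still contain redundant rules, since the existence of paths of one schema may force paths of another. Finding a smallest faithful program would require taking these dependencies into account, and we leave this question open.

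## REFERENCES

Anonymous. Faithful rule learning for tabular cell completion. Submission to the *Int. Conf. on Learning Representations (ICLR 2027)*, 2027.

Peter Buneman, Sanjeev Khanna, and Wang-Chiew Tan. Why and where: A characterization of data provenance. In *Proc. of the 8th Int. Conf. on Database Theory (ICDT 2001)*, 2001.

Josep Freixas, Marc Freixas, and Sascha Kurz. On the characterization of weighted simple games. *Theory and Decision*, 83(4):469–498, 2017.

Mehryar Mohri. Semiring frameworks and algorithms for shortest-distance problems. *Journal of Automata, Languages and Combinatorics*, 7(3):321–350, 2002.

Matthew Morris, David J. Tena Cucala, and Bernardo Cuenca Grau. Logical expressivity and explanations for monotonic GNNs with scoring functions. arXiv:2508.14091, 2025.

Saburo Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

Ali Sadeghian, Mohammadreza Armandpour, Patrick Ding, and Daisy Zhe Wang. DRUM: End-to-end differentiable rule mining on knowledge graphs. In *Proc. of NeurIPS 2019*, 2019.

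David J. Tena Cucala, Bernardo Cuenca Grau, and Boris Motik. Faithful approaches to rule learning. In *Proc. of KR 2022*, 2022.

David J. Tena Cucala, Bernardo Cuenca Grau, Boris Motik, and Egor V. Kostylev. On the correspondence between monotonic max-sum GNNs and Datalog. In *Proc. of KR 2023*, 2023. arXiv:2305.18015.

Xiaxia Wang, David J. Tena Cucala, Bernardo Cuenca Grau, and Ian Horrocks. Faithful rule extraction for differentiable rule learning models. In *Proc. of ICLR 2024*, 2024.

Fan Yang, Zhilin Yang, and William W. Cohen. Differentiable learning of logical rules for knowledge base reasoning. In *Proc. of NeurIPS 2017*, 2017.

## A EXTENDED RELATED WORK

**Faithful Rule Learning.** The models, the programs $\mathcal R_{\mathcal M}$ and $\mathcal R^{\max}_{\mathcal M}$, and the statements of Theorem 1 and Corollary 2 are due to Anonymous (2027). The closest predecessor is the work of Wang et al. (2024) on DRUM, where rules over binary predicates already count paths up to a bound by means of inequalities. That work builds on the analysis of Neural-LP by Tena Cucala et al. (2022).

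**Bounded Aggregation.** Tena Cucala et al. (2023) obtain equivalent Datalog programs for monotonic max-sum graph neural networks by first limiting each aggregation to a finite capacity. Morris et al. (2025) extend this method to networks with scoring functions. These results concern other models and programs, and their capacity step plays the role that truncation plays in the source paper.

**Minimal Sets and Sums over Walks.** A positive threshold function is determined by its minimal true points (Muroga, 1971), which correspond to the minimal winning coalitions of a weighted game (see Freixas et al., 2017). We borrow the word *witness* from data provenance, where minimal witnesses explain query answers (Buneman et al., 2001). Reading a linear recurrence as a sum over walks, and then exchanging sum for maximum, is standard in the semiring treatment of path problems (Mohri, 2002). We use these ideas, but no theorem from these works.

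## B PROOFS

### B.1 Proof of Lemma 1

**Lemma 1.** *In the setting of Definition 3, $\mathbf v(c)=\mathtt{wt}(W)$.*

*Proof.* Each application of (1) appends one step to a walk. Hence $\mathbf v_r^{i,L}(c)$ is the sum of $\prod_{j=1}^L\mathbf b(i,j,d_j)$ over all walks $c_r\xrightarrow{d_1}\cdots\xrightarrow{d_L}c$. Erasing the idle steps of such a walk leaves a path $\pi$ with $(r,\pi)\in W$. Idle steps do not move, so the walks that leave a given path $\pi$ of schema $\omega$ correspond bijectively, through their labels, to the words of $S_\omega$. Summed over $i$, these walks contribute $\mathtt{wt}(\omega)$ by (2). Thus each witness contributes exactly its weight to $\mathbf v(c)$. $\square$

### B.2 Proof of Lemma 2

**Lemma 2.** *In the setting of Definition 3, the rule $\varrho_n$ proposes $c$ if and only if $n=n_X$ for some $X\subseteq W$.*

*Proof.* The head variables must take the values $x_r=c_r$ and $y=c$. Replacing $x_r$ with $y$ imposes the condition $c_r=c$, which says that there is a witness of type $(r,\top)$.

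For $\omega\ne\top$, a choice of values for the variables $z_j$ of a chain from $x_r$ to $y$ extends to a satisfying grounding of the chain exactly when it traces a witness of type $(r,\omega)$, because the other variables occur only once. Condition (3) says that two copies trace different witnesses. This includes length one, where the two witnesses must coincide and (3) is false.

The patterns share only head variables, so they can be satisfied independently. Hence $\varrho_n$ proposes $c$ exactly when one can choose $n(r,\omega)$ distinct witnesses of each type $(r,\omega)$, that is, a set $X\subseteq W$ with $n_X=n$. $\square$

### B.3 Proof of Theorem 1

**Theorem 1.** *For every MC model $\mathcal M$ and $\gamma=\beta$, the program $\mathcal R_{\mathcal M}$ is faithful to $\mathcal M$ and has at most $\delta\nu\big[2(C+1)^{|\Omega|-1}\big]^{\nu-1}$ rules.*

*Proof.* **Faithfulness.** Both the model and the program output exactly the completions by the constants they propose. So fix $\mathcal D$, an incomplete fact and a constant $c$, and call $X\subseteq W$ *heavy* if $\mathtt{wt}(X)>\beta$.

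An inclusion-minimal heavy set $X$ has a bounded profile. Indeed, suppose that it contains $m\ge1$ witnesses of type $(r,\omega)$, and let $w=\mathtt{wt}(\omega)$. Removing one of them leaves a set that contains the other $m-1$ and is not heavy, so

$$(m-1)\,w\ \le\ \mathtt{wt}(X)-w\ \le\ \beta\ <\ \mathtt{wt}(X).\tag{5}$$

Thus $w>0$ and $m\le\lfloor\beta/w\rfloor+1=\mathring C(\omega)$.

Every heavy set contains a minimal heavy set, as $W$ is finite. Every superset of a heavy set is heavy, as weights are nonnegative. Therefore

$$\begin{aligned}
\mathcal M\text{ proposes }c
&\iff W\text{ is heavy}&&\text{(Lemma 1)}\\
&\iff\text{some heavy }X\subseteq W\text{ has a bounded profile}\\
&\iff\text{some rule of }\mathcal R_{\mathcal M}\text{ proposes }c&&\text{(Lemma 2 and (4)).}
\end{aligned}$$

**Number of rules.** There are at most $\delta\nu$ pairs $(h,t)$, each with at most $\nu-1$ positions $r\ne t$. At each position, a bounded profile has two possible values for $\top$ and at most $C+1$ for each of the other $|\Omega|-1$ schemas. Multiplying gives the bound. $\square$

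### B.4 Proof of Corollary 1

*Proof.* Let a minimal heavy set contain $m\ge1$ witnesses of positive length. Choose a lightest one among them, with schema $\omega$ and weight $w$. Removing it gives (5) again, so $m\le\mathring C(\omega)\le C$. The subprogram thus contains the rule of every minimal heavy set, and the equivalences in Appendix B.3 hold for it as well.

For each $(h,t)$, there are at most $2^{\nu-1}$ choices of the values $n(r,\top)$. The remaining values are at most $s$ nonnegative integers with sum at most $C$, which can be chosen in at most $\binom{s+C}{C}$ ways. $\square$

### B.5 Proof of Corollary 2

*Proof.* Multiplication by a nonnegative number distributes over maxima. The proof of Lemma 1, with maxima in place of sums, therefore shows that $\mathbf v(c)$ is the maximum of $\mathtt{wtm}(\omega)$ over the types $(r,\omega)$ that occur in $W$. Since $\beta\ge0$, the model proposes $c$ exactly when one of these types has $\mathtt{wtm}(\omega)>\beta$. By Lemma 2 for one-element sets, this holds exactly when a rule of $\mathcal R^{\max}_{\mathcal M}$ proposes $c$.

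There are at most $\delta\nu^2|\Omega|$ choices of $(h,t,r,\omega)$. Erasing the letters $K$ maps $\{1,\dots,K\}^L$ onto $\Omega$, so $|\Omega|\le K^L\le(\delta\nu^2)^L$, which gives the bound. $\square$
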